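# Interior approximation in polylogarithmically many Newton steps for coercive control problems with independent state constraints of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of Newton steps needed to approximate a state-constrained optimal control from inside the constraints, in continuous time. The system is smooth and control-affine, the cost is quadratic in the control, and the initial state is interior. The constraints may have any orders, provided the active ones are independent and the Hessian of the Lagrangian is coercive. A strictly feasible control within $O(\epsilon)$ of the optimum is obtained in $O(\log^{12}(1/\epsilon))$ Newton steps, from any starting point for linear-quadratic problems and from a nearby one in general. Nothing is assumed on the shape of the contact set or on strict complementarity. The main ingredient is an interior-point method for the obstacle problem in $H^r(0,1)$. For normalized $1/2$-Hölder obstacles it takes $O(\log^{11}(1/\epsilon))$ steps, with a constant depending only on $r$, both in continuous time and on every uniform grid.

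## 1. Introduction

We study the minimization, over $u\in L^2(0,1;\mathbb R^M)$, of

$$J(u)=\ell_1(x(1))+\int_0^1\Big[\ell(t,x(t))+\tfrac12u(t)^\top R(t)u(t)\Big]dt\tag{1}$$

under the dynamics and the $P$ state constraints

$$x'(t)=f_0(t,x(t))+F(t,x(t))u(t),\qquad x(0)=x_0\in\mathbb R^N,\tag{2}$$

$$h(t,x(t))\le0\quad\text{for all }t\in[0,1].\tag{3}$$

Aubin-Frankowski (2022) proved that, under an inward-pointing condition, a feasible trajectory can be approximated in state and in control cost by trajectories satisfying the tightened constraints

$$\epsilon+h(t,x^\epsilon(t))<0\quad\text{for all }t\in[0,1].\tag{4}$$

The purpose was to justify schemes that approach the constraints from within, such as the kernel method of Aubin-Frankowski (2021). That result is qualitative, and its inward-pointing condition excludes constraints of order two or more. We ask how many linear problems must be solved to obtain a trajectory that satisfies (4) and lies within $O(\epsilon)$ of the unknown optimum. Under the usual independence and coercivity assumptions, we show that a fixed power of $\log(1/\epsilon)$ suffices, whatever the orders. The result is global for linear-quadratic problems and local otherwise.

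After discretization on $n$ points, the classical theory of interior-point methods gives $O(\sqrt n\log(n/\epsilon))$ Newton steps (Nesterov and Nemirovskii, 1994). This is a power of $1/\epsilon$ when $n$ is. For linear programs of small treewidth, Dong, Lee and Ye (2021) reach a nearly linear total cost, but still with about $\sqrt n$ steps. In function space, Weiser (2005) and Ulbrich and Ulbrich (2009) analyzed control constraints, the latter with a linear rate. For pure state constraints, Schiela (2013) and Malisani (2024) proved convergence. The Lagrange–Newton method converges superlinearly (Alt and Malanowski, 1995), but each of its steps is again a state-constrained problem. Trélat and Mortari (2026) obtain geometric convergence once a finite sequence of analytic arcs has been identified. From order three on, there may be infinitely many arcs (Robbins, 1980). We know of no earlier polylogarithmic bound for pure state constraints with an arbitrary contact set.

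Our method reweights the central path by the diagonal of a linear-quadratic reproducing kernel. Weighting constraints by such leverage scores is an idea of Vaidya (1996) and of Lee and Sidford (2014), who obtain about $\sqrt{\text{rank}}$ steps for linear programs. We show that, for the obstacle problem on an interval, the kernel decays exponentially in the metric defined by the weights themselves. Newton's method can then be analyzed in the supremum norm, and the square root disappears.

## 2. Main results

**Notations.** For $r\ge1$, we equip $H^r=H^r(0,1)$ with the Hilbert norm

$$\|f\|^2=\sum_{j<r}f^{(j)}(0)^2+\int_0^1|f^{(r)}|^2dt .$$

By Taylor's formula its reproducing kernel is

$$K(s,t)=\sum_{j<r}\frac{s^jt^j}{(j!)^2}+\int_0^{\min(s,t)}\frac{(s-\tau)^{r-1}(t-\tau)^{r-1}}{((r-1)!)^2}\,d\tau\in[1,4].$$

The constant function $1$ has norm one, and

$$|f(t)|\le2\|f\|,\qquad|f(t)-f(s)|\le2\|f\|\,|t-s|^{1/2}.\tag{5}$$

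We say that $\phi\in H^r$ *represents* a measure $\xi$ if $\langle\phi,f\rangle=\int f\,d\xi$ for all $f\in H^r$.

Let $\pi$ be a probability measure on $[0,1]$ whose support $\mathcal T$ satisfies

$$\pi([t-\Delta,t+\Delta])\ge\Delta/2\qquad\text{for }t\in\mathcal T,\ 0<\Delta\le1.\tag{6}$$

This holds for the Lebesgue measure, and for the uniform measure on $\{0,1/n,\dots,1\}$ for every $n$. We write $\|\cdot\|_\infty$ for the norm of $C^0(\mathcal T)$. For a continuous obstacle $z$, set

$$\Pi z=\operatorname*{arg\,min}\{\|\phi\|:\ \phi\in H^r,\ \phi\ge z\text{ on }\mathcal T\}.$$

**The interior-point iteration.** Given $\nu\in C^0(\mathcal T)$ and $\mu>0$, put

$$\phi=\int K(\cdot,t)\nu(t)\,d\pi(t),\qquad y=\phi+\mu-z .$$

The pair $(\nu,\mu)$ is *interior* if $\nu>0$ and $y>0$ on $\mathcal T$. In that case let $m=\nu/y$, and let $G$ be the reproducing kernel of $H^r$ for the norm

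$$\|f\|_m^2=\|f\|^2+\int mf^2\,d\pi .$$

For a parameter $p>0$, define on $\mathcal T$

$$g(t)=G(t,t),\qquad w=\frac{y\nu}{\mu},\qquad\lambda=\frac{\mu g}{y^2},\qquad\Theta=\lambda-1-\frac1p\log w .\tag{7}$$

The classical centering condition is $w=1$. We replace it with $\Theta=0$. With $\Gamma(s,t)=\mu G(s,t)/(y(s)y(t))$, introduce the operators

$$\mathcal Pv(s)=\int\Gamma(s,t)v(t)w(t)\,d\pi(t),\qquad\mathcal Sv(s)=\int\Gamma(s,t)^2v(t)w(t)\,d\pi(t),$$

$$\mathcal N=p^{-1}I+\mathcal S-2\mathcal S\mathcal P+2\lambda\mathcal P .$$

For a step size $\theta>0$, one iteration is

$$\mathcal Nv=\Theta,\qquad\nu^+=\nu\,(1+v-\mathcal Pv),\qquad\mu^+=(1-\theta)\mu .\tag{8}$$

By (19) below, this is a Newton step for $\Theta=0$, followed by a decrease of $\mu$.

**Theorem 1.** *There are an absolute constant $C_0$ and constants $c_r,C_r>0$, depending only on $r$, with the following property. Let $\pi$ satisfy (6), and let*

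$$|z(t)|\le1,\qquad|z(t)-z(s)|\le|t-s|^{1/2}\qquad\text{for }s,t\in[0,1].$$

*For $0<\epsilon\le1/e$, set $L=\log(1/\epsilon)$, $p=C_0L^2$ and $\theta=c_rp^{-5}$. Start (8) from $\nu\equiv e^{-p}$, $\mu=1/\theta$, and stop as soon as $\mu\le(\epsilon/5)^4$.*

*Then every iterate is well defined and interior, there are at most $C_rL^{11}$ iterations, and the last iterate satisfies*

$$\phi+\mu>z\ \text{ on }\mathcal T,\qquad\|\phi+\mu-\Pi z\|\le\epsilon .$$

We now return to (1)–(3), with $\pi$ the Lebesgue measure. Let $\bar u$ be a feasible control with trajectory $\bar x$, and let $\Sigma_i=\{t:h_i(t,\bar x(t))=0\}$.

**(H-1)** (Smoothness) The maps $f_0,F,h,\ell,\ell_1,R$ are of class $C^\infty$.

**(H-2)** (Orders) Set $h_i^{[0]}=h_i$ and $h_i^{[j+1]}=\partial_th_i^{[j]}+\partial_xh_i^{[j]}f_0$. For each $i$ there is $r_i\ge1$ such that $\partial_xh_i^{[j]}F\equiv0$ for $j\le r_i-2$. We write $\beta_i=\partial_xh_i^{[r_i-1]}F$.

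**(H-3)** (Interior initial state and independence) We have $h(0,x_0)<0$. For every $t$, the rows $\beta_i(t,\bar x(t))$ with $t\in\Sigma_i$ are linearly independent.

Along the trajectory $x_u$ of a control $u$, (H-2) gives

$$\frac{d^{r_i}}{dt^{r_i}}h_i(t,x_u(t))=h_i^{[r_i]}(t,x_u(t))+\beta_i(t,x_u(t))u(t).\tag{9}$$

Since (2) is affine in $u$, the map $u\mapsto x_u$ is smooth from an $L^2$-neighborhood of $\bar u$ to $C^0$. Hence $J$ is smooth there. So is $\mathbf h(u):=h(\cdot,x_u(\cdot))$, as a map into $\mathcal H=\prod_iH^{r_i}$. For $\eta\in\mathcal H$, let $\mathcal L(u,\eta)=J(u)+\langle\eta,\mathbf h(u)\rangle$.

**(H-4)** (Stationarity and coercivity) There is $\bar\eta\in\mathcal H$, each $\bar\eta_i$ representing a nonnegative measure carried by $\Sigma_i$, such that $\nabla_u\mathcal L(\bar u,\bar\eta)=0$ and $Q=\nabla^2_{uu}\mathcal L(\bar u,\bar\eta)$ is coercive on $L^2$.

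For $\eta$ near $\bar\eta$, let $u(\eta)$ be the critical point of $\mathcal L(\cdot,\eta)$ near $\bar u$. Put $\mathcal D=\mathbf h'(\bar u)$ and $W=\mathcal DQ^{-1}\mathcal D^*$, and fix $\tau>0$ with $\tau\|W\|\le1$. From a starting pair $(u^{\rm in},\eta^0)$, we apply Uzawa's method (Arrow, Hurwicz and Uzawa, 1958), in the metric of $\mathcal H$, to the constraints tightened by $2\epsilon$:

- **(a)** Compute $u^k$ within $\epsilon^2$ of $u(\eta^k)$, by Newton's method started at $u^{\rm in}$.
- **(b)** For each $i$, compute $\eta_i^{k+1}$ within $\epsilon^2$ of $\Pi\big(\eta_i^k+\tau(\mathbf h_i(u^k)+2\epsilon)\big)$ in $H^{r_i}$, by (8).

Theorem 1 applies in (b) because $\Pi$ is positively homogeneous and, by (5), $z/(1+2\|z\|)$ is an admissible obstacle for every $z\in H^r$.

We call the problem *linear-quadratic* if $f_0$ and $h$ are affine in $x$, $F$ does not depend on $x$, $\ell$ and $\ell_1$ are convex polynomials of degree at most two in $x$, and $R(t)$ is positive definite.

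**Theorem 2.** *Assume (H-1)–(H-4). Suppose that $(u^{\rm in},\eta^0)$ is close enough to $(\bar u,\bar\eta)$ in $L^2\times\mathcal H$, or that the problem is linear-quadratic and $(u^{\rm in},\eta^0)$ is arbitrary.*

*Then there are $C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $k=\lceil C\log(1/\epsilon)\rceil$, the trajectory $x^\epsilon$ of the control $u^\epsilon:=u^k$ satisfies (4), and*

$$\|u^\epsilon-\bar u\|_{L^2}+\|x^\epsilon-\bar x\|_{L^\infty}+|J(u^\epsilon)-J(\bar u)|\le C\epsilon .$$

*The total number of Newton steps in (a) and (b) is $O(\log^{12}(1/\epsilon))$. The constants depend on the problem, on $\tau$ and on the starting pair.*

**Cost of a step.** A step in (a) is an unconstrained linear-quadratic problem along a trajectory of (2). A step (8) amounts to two Riccati equations and one linear boundary value problem, as follows.

Let $\pi$ be the Lebesgue measure, $A$ the $r\times r$ upper shift matrix, and $(e_j)$ the canonical basis. The least value of $\|f\|_m^2$ given $(f,\dots,f^{(r-1)})(t)$ is the quadratic form of $X(t)+Y(t)$, where

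$$\begin{aligned}-X'&=A^\top X+XA-Xe_re_r^\top X+m\,e_1e_1^\top,&X(1)&=0,\\ Y'&=-A^\top Y-YA-Ye_re_r^\top Y+m\,e_1e_1^\top,&Y(0)&=I.\end{aligned}$$

Thus $g=e_1^\top(X+Y)^{-1}e_1$, which is the two-filter formula of Fraser and Potter (1969). By (18) below, $-\mu^{-1}y^2\mathcal Sb$ is the derivative of $g$ when $m$ moves in the direction $mb$. It is therefore a pointwise linear function of the solutions $\dot X,\dot Y$ of the linearized Riccati equations. Moreover $\psi=y\,\mathcal Pv$ solves $(-1)^r\psi^{(2r)}+m\psi=\nu v$ with its natural boundary conditions.

Take $b=v-2\psi/y$. The equation $\mathcal Nv=\Theta$ then gives $v(t)$ as an affine function of $(\psi,\dot X,\dot Y)(t)$. Eliminating $v$ leaves a linear two-point problem of dimension $r(r+3)$. On a grid, these equations become recursions and a banded linear system.

Both theorems count such steps, performed exactly. They do not count the work of resolving each differential equation. The exponents are not optimized, and the parameters are too conservative for direct numerical use.

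**Discussion of the assumptions.** Independence and coercivity are the usual hypotheses of stability theory; see Dontchev and Hager (1998) for order one, and Bonnans and Hermant (2009) for the independence condition at higher orders. They allow any closed contact sets, multipliers with atoms, and constraints that are active with a zero multiplier. The method does not need to know the sets $\Sigma_i$. By (H-4), $\bar u$ is a strict local minimizer. For the optimum of a linear-quadratic problem, (H-4) holds as soon as a strictly feasible control exists.

Theorem 2 does not contain the result of Aubin-Frankowski (2022), which covers non-optimal reference trajectories and much rougher dynamics. Also, the early controls $u^k$ need not be feasible.

**Idea of the proof.** Near the path $\Theta=0$ we have $\lambda\le2$, so a ball of radius comparable to $\sqrt\mu$ for $\|\cdot\|_m$ around the iterate is feasible. The weight $w$ is negligible except where $\lambda$ is close to $1$, and there $w\,d\pi$ nearly equals the leverage measure $gm\,d\pi$. We prove that $G$ decays exponentially when time is measured by leverage, with constants independent of $m$. We also prove that $\mathcal N$ is coercive in $L^2(w\,d\pi)$. Together these facts bound $\mathcal N^{-1}$ in the supremum norm, however large the total weight is.

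**Example.** Minimize $\int_0^1(x+\frac12u^2)\,dt$ subject to $x'''=u$ and $x\ge0$, with $x(0)>0$. For suitable initial data, the optimal trajectory touches the constraint infinitely many times before entering a boundary arc (Robbins, 1980). The inward-pointing condition fails, and no finite list of arcs describes the solution. However, the problem is linear-quadratic with $r_1=3$ and $\beta_1=-1$, and a large constant control is strictly feasible. Theorem 2 therefore applies from $(u^{\rm in},\eta^0)=(0,0)$.

## 3. Proof of Theorem 1

In this section $c$, $C$ and the constants in $O(\cdot)$ depend only on $r$. In Step 2 they are absolute.

**Step 1: decay of the kernel.** Consider any interior pair. Define the measures $d\mathfrak m=m\,d\pi$ and $d\Lambda=g\,d\mathfrak m$, and let $\sigma(t)=\Lambda([0,t])$. We have

$$g(t)=\|G(t,\cdot)\|_m^2\ge\mathfrak m(\{t\})\,g(t)^2,$$

so every atom of $\Lambda$ has mass at most $1$.

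**Claim 1.** *For all $s,t\in[0,1]$,*

$$|G(s,t)|\le C\sqrt{g(s)g(t)}\;e^{-c|\sigma(s)-\sigma(t)|}.$$

The estimate is in the spirit of those of Demko (1977) for spline projections. We prove it by hole-filling.

*Proof of Claim 1.* Let $O\subset[0,1]$ be an open interval, and let $d_O(t)$ be the distance from $t$ to its endpoints. Consider the functions whose derivatives of orders $0,\dots,r-1$ vanish at both endpoints. They form a subspace of codimension at most $2r$, and by Taylor's formula they satisfy $f(t)^2\le d_O(t)^{2r-1}\|f\|_m^2$.

Let $(f_j)$ be an orthonormal basis of the orthogonal complement of this subspace, for $\|\cdot\|_m$. Then $g\le\sum_jf_j^2+d_O^{2r-1}$ on $O$. Since $\int f_j^2\,d\mathfrak m\le1$,

$$\Lambda(O)\le2r+\int_Od_O^{2r-1}\,d\mathfrak m .\tag{10}$$

Call $I=(\alpha,\beta]$ a *block* if it contains $r$ disjoint open intervals $O_1,\dots,O_r$ with $\Lambda(O_l)\ge2r+1$. For $f\in H^r$, put

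$$E_I(f)=\int_I|f^{(r)}|^2dt+\int_If^2\,d\mathfrak m .$$

In a block, (10) gives $\int_{O_l}d_{O_l}^{2r-1}\,d\mathfrak m\ge1$. Hence each $O_l$ contains a point $t_l$ with

$$f(t_l)^2\le E_I(f)\,d_{O_l}(t_l)^{2r-1}.$$

The other points $t_{l'}$ lie at distance at least $d_{O_l}(t_l)$ from $t_l$. For $j<r$, the divided difference of $f$ at $t_1,\dots,t_{j+1}$ is thus at most $r|I|^{r-j-1/2}E_I(f)^{1/2}$ in absolute value. It equals $f^{(j)}/j!$ at some point of $I$. Integrating successively, from $j=r-1$ down to $j=0$, we get

$$\sup_I|f^{(j)}|\le C|I|^{r-j-1/2}E_I(f)^{1/2}\qquad(j<r).$$

Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,\alpha]$ and to $1$ on $[\beta,\infty)$, with $|\chi^{(j)}|\le C|I|^{-j}$ for $j\le r$. Leibniz's rule gives

$$E_I(\chi f)\le CE_I(f).\tag{11}$$

Now take $f=G(s,\cdot)$ with $s\le\alpha$, and write $E(t)=E_{(t,1]}(f)$. By the reproducing property, the Cauchy–Schwarz inequality and (11),

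$$0=(\chi f)(s)=\langle f,\chi f\rangle_m\ge E(\beta)-C\big(E(\alpha)-E(\beta)\big).$$

So $E(\beta)\le qE(\alpha)$ with $q=C/(1+C)<1$. For $t\ge\beta$ we also have

$$G(s,t)^2=(\chi f)(t)^2\le g(t)\|\chi f\|_m^2\le Cg(t)E(\alpha).$$

It remains to count blocks. Set $\alpha_0=s$, and let $\alpha_{l+1}$ be the first time at which $\Lambda((\alpha_l,\alpha_{l+1}])\ge2r+2$, as long as such a time exists. Atoms have mass at most $1$, so

$$\Lambda((\alpha_l,\alpha_{l+1}))\ge2r+1,\qquad\Lambda((\alpha_l,\alpha_{l+1}])\le2r+3 .$$

For $t>s$, the interval $(s,t]$ therefore contains $n=\lfloor(\sigma(t)-\sigma(s))/(r(2r+3))\rfloor$ consecutive blocks. As $E(s)\le g(s)$, we obtain $G(s,t)^2\le Cq^{n-1}g(s)g(t)$ when $n\ge1$. When $n=0$, use $G(s,t)^2\le g(s)g(t)$. The case $t<s$ follows by symmetry. $\square$

**Step 2: bounds near the path.** We call an interior pair *centered* if

$$\mu\ge\tfrac12(\epsilon/5)^4,\qquad\|\Theta\|_\infty\le1/p,\qquad\|\lambda\|_\infty\le3 .$$

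For such a pair, (7) gives

$$|\log w-p(\lambda-1)|\le1.\tag{12}$$

Put $\delta=1/(4\sqrt p)$.

**Claim 2.** *If $C_0$ is large enough, every centered pair satisfies*

$$y\ge\mu/24\quad\text{and}\quad\lambda\le1+\delta\quad\text{on }\mathcal T .$$

*If moreover $\mu\le1$, then $\int y\nu\,d\pi\le16\sqrt\mu$.*

*Proof of Claim 2.* Note that $\int\nu\,d\pi=\langle\phi,1\rangle\le\|\phi\|$ and $g\le4$. Where $\lambda\ge1/2$, we have $y^2=\mu g/\lambda\le9\mu$. Where $\lambda<1/2$, (12) gives $w\le1$. Hence

$$\int y\nu\,d\pi\le\mu+3\sqrt\mu\,\|\phi\| .$$

It follows that

$$\|\phi\|^2=\int\nu\,(y+z-\mu)\,d\pi\le\mu+(1+3\sqrt\mu)\|\phi\| .$$

With $\underline\mu=\min(\mu,1)$, we deduce

$$\|\phi\|\le1+4\sqrt\mu,\qquad\int w\,d\pi\le16\,\underline\mu^{-1/2}.\tag{13}$$

This proves the last assertion.

Let $y_*=\min_{\mathcal T}y$. If $\mu\ge2$, then $y_*\ge\mu-1\ge\mu/2$, because $\phi\ge0$. Suppose $\mu<2$, so that $\|\phi\|\le7$. Testing with the constant function gives

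$$g\ge\|1\|_m^{-2}\ge(1+7/y_*)^{-1}.$$

Since $\lambda\le3$ at a point where $y=y_*$, we get $y_*^2+7y_*\ge\mu/3$. So either $y_*>1$ or $8y_*\ge\mu/3$. In all cases $y_*\ge\mu/24$.

By (5), the function $\sqrt{g(t)}=\sup\{f(t):\|f\|_m\le1\}$ is $1/2$-Hölder with constant $2$. Likewise $y$ is $1/2$-Hölder with constant $1+2\|\phi\|$. Using $\sqrt\lambda=\sqrt{\mu g}/y\le\sqrt3$, $y\ge\mu/24$ and (13), we find $C\ge1$ such that

$$|\lambda(t)-\lambda(s)|\le C\underline\mu^{-1}|t-s|^{1/2}\qquad\text{for }s,t\in\mathcal T .$$

Fix $s\in\mathcal T$ and let $\Delta=(\underline\mu/(Cp))^2$. By (12), $\log w\ge p(\lambda(s)-1)-2$ on $\mathcal T\cap[s-\Delta,s+\Delta]$. Then (6) and (13) yield

$$\tfrac12\Delta\,e^{p(\lambda(s)-1)-2}\le16\,\underline\mu^{-1/2}.$$

As $\log(1/\underline\mu)=O(L)$, this gives $p(\lambda(s)-1)\le C'L+2\log p$ with $C'$ absolute. The right-hand side is at most $\sqrt p/4$ for $p=C_0L^2$ and $C_0$ large. $\square$

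**Step 3: the Newton operator in the supremum norm.**

**Claim 3.** *At a centered pair, $\mathcal P$ and $\mathcal S$ have norm at most $C$ on $C^0(\mathcal T)$. The operator $\mathcal N$ is invertible on $C^0(\mathcal T)$, and its inverse has norm at most $Cp^{5/2}$.*

*Proof of Claim 3.* We first work in $L^2(w\,d\pi)$, with scalar product $(\cdot,\cdot)_w$ and norm $|\cdot|_w$. Both $\mathcal P$ and $\mathcal S$ are self-adjoint there.

For $v\in L^2(w\,d\pi)$, let $\psi=\int G(\cdot,t)\nu(t)v(t)\,d\pi(t)$. Then $\mathcal Pv=\psi/y$, and

$$(\mathcal Pv,v)_w=\mu^{-1}\|\psi\|_m^2\ge\mu^{-1}\int m\psi^2d\pi=|\mathcal Pv|_w^2 .$$

Next,

$$\mathcal S1(s)=\frac{\mu}{y(s)^2}\int G(s,t)^2m(t)\,d\pi(t)\le\lambda(s)\le1+\delta.\tag{14}$$

The kernel $\Gamma^2$ is positive semidefinite by the Schur product theorem. With (14), the Schur test gives $0\le\mathcal S\le1+\delta$. Hence $(\mathcal Sv,v)_w\ge|\mathcal Sv|_w^2/(1+\delta)$. Since

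$$2(\mathcal S\mathcal Pv,v)_w\le\frac{|\mathcal Sv|_w^2}{1+\delta}+(1+\delta)|\mathcal Pv|_w^2,$$

we obtain

$$(\mathcal Nv,v)_w\ge p^{-1}|v|_w^2+(1-\delta)|\mathcal Pv|_w^2-2\,|(\lambda-1)\mathcal Pv|_w\,|v|_w .$$

On the set $\{\lambda<1-\delta\}$, (12) gives $w\le e^{1-p\delta}$, while (14) and the Cauchy–Schwarz inequality give $|\mathcal Pv(s)|\le|v|_w$. Elsewhere $|\lambda-1|\le\delta$. Therefore

$$|(\lambda-1)\mathcal Pv|_w\le\delta|\mathcal Pv|_w+e^{(1-p\delta)/2}|v|_w .$$

We also have $2\delta|\mathcal Pv|_w|v|_w\le\frac12|\mathcal Pv|_w^2+2\delta^2|v|_w^2$. Since $2\delta^2=1/(8p)$ and $p\delta=\sqrt p/4$, for $C_0$ large we conclude that

$$(\mathcal Nv,v)_w\ge\frac1{2p}|v|_w^2.\tag{15}$$

By the Lax–Milgram theorem, $\mathcal Nv=f$ has a unique solution for every $f\in L^2(w\,d\pi)$. It satisfies

$$v=p\,(f-\mathcal Sv+2\mathcal S\mathcal Pv-2\lambda\mathcal Pv).\tag{16}$$

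The kernels are continuous, so $v$ is continuous when $f$ is.

We now localize (15) with exponential weights, following the method of Combes and Thomas (1973). Write $D(s,t)=|\sigma(s)-\sigma(t)|$. Claims 1 and 2 give, for some fixed $c_1\in(0,1]$ depending only on $r$,

$$|\Gamma(s,t)|+\Gamma(s,t)^2\le Ce^{-c_1D(s,t)} .$$

We have $d\Lambda=\lambda w\,d\pi$, and $w\le2\lambda w+1$ by (12). The preimage under $\sigma$ of an interval of length one has $\Lambda$-measure at most $2$. Hence

$$\int e^{-\gamma D(s,t)}w(t)\,d\pi(t)\le C/\gamma\qquad\text{for }s\in\mathcal T,\ 0<\gamma\le1.\tag{17}$$

This proves that $\mathcal P$ and $\mathcal S$ have norm at most $C$ on $C^0(\mathcal T)$.

Fix $s_0\in\mathcal T$, and let $\omega(t)=e^{-\gamma D(s_0,t)}$ with $0<\gamma\le c_1/4$. The kernels of $\omega\mathcal P\omega^{-1}-\mathcal P$ and $\omega\mathcal S\omega^{-1}-\mathcal S$ are bounded by

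$$C\big(e^{\gamma D(s,t)}-1\big)e^{-c_1D(s,t)}\le C\gamma\,e^{-c_1D(s,t)/2}.$$

By (17) and the Schur test, these operators have norm at most $C\gamma$ on $L^2(w\,d\pi)$. The same then holds for $\omega\mathcal N\omega^{-1}-\mathcal N$. Choose $\gamma=c/p$ so that this last norm is at most $1/(4p)$.

Let $\mathcal Nv=f$ with $f$ continuous. Applying (15) to $\omega v$, and then (17), we get

$$|\omega v|_w\le4p\,|\omega f|_w\le Cp^{3/2}\|f\|_\infty .$$

By the Cauchy–Schwarz inequality and (17) again,

$$|\mathcal Pv(s_0)|+|\mathcal Sv(s_0)|\le C|\omega v|_w\le Cp^{3/2}\|f\|_\infty .$$

The point $s_0$ was arbitrary, so (16) gives $\|v\|_\infty\le Cp^{5/2}\|f\|_\infty$. $\square$

**Step 4: the iterates remain centered.** Apply (8) at a centered pair. Put $a=\mathcal Pv=\psi/y$ and $\varsigma=\|v\|_\infty$. By Claim 3,

$$\varsigma\le Cp^{5/2}\|\Theta\|_\infty,\qquad\|a\|_\infty\le C\varsigma .$$

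Suppose that $\varsigma+\theta$ is below a small constant depending only on $r$. All the remainders below are uniform on $\mathcal T$.

By the definition of $G$, we have $\langle\psi,f\rangle=\int\nu(v-a)f\,d\pi$ for all $f\in H^r$. Hence $\phi^+=\phi+\psi$. Using $y\ge\mu/24$, we get

$$\nu^+=\nu(1+v-a),\qquad y^+=y(1+a)-\theta\mu=y\,(1+a+O(\theta)).$$

So the new pair is interior. Moreover $m^+=m(1+b)$, where

$$b=v-2a+O(\varsigma^2+\theta),\qquad\|b\|_\infty\le\tfrac12 .$$

Define an operator $B$ on $H^r$ by $\langle Bf,\tilde f\rangle_m=\int mbf\tilde f\,d\pi$. Its norm for $\|\cdot\|_m$ is at most $\|b\|_\infty$, and $g^+(s)=\langle(I+B)^{-1}G(s,\cdot),G(s,\cdot)\rangle_m$. The Neumann series gives

$$g^+(s)=g(s)-\int G(s,t)^2m(t)b(t)\,d\pi(t)+O\big(\|b\|_\infty^2\,g(s)\big).\tag{18}$$

Multiplying by $\mu^+/(y^+)^2$, we find

$$\lambda^+=\lambda-\mathcal S(v-2a)-2\lambda a+O(\varsigma^2+\theta).$$

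In particular $\lambda^+\le1+\delta+O(\varsigma+\theta)\le3$. We also have $\log w^+=\log w+v+O(\varsigma^2+\theta)$. Therefore

$$\Theta^+=\Theta-\mathcal Nv+O(\varsigma^2+\theta).\tag{19}$$

Since $\mathcal Nv=\Theta$, there is $C_1\ge26$, depending only on $r$, such that

$$\|\Theta^+\|_\infty\le C_1\big(p^5\|\Theta\|_\infty^2+\theta\big).\tag{20}$$

At the starting pair, $|y-\mu|\le5$ and $\mu=1/\theta\ge10$. Thus the pair is interior, $\lambda\le16\theta$, and $\Theta=\lambda-p^{-1}\log(y/\mu)$ satisfies $\|\Theta\|_\infty\le26\theta$.

Choose $c_r$ so small that $4C_1^2c_r\le1$, and that $\|\Theta\|_\infty\le2C_1\theta$ implies both $\|\Theta\|_\infty\le1/p$ and the required smallness of $\varsigma+\theta$. By (20), the inequality $\|\Theta\|_\infty\le2C_1\theta$ passes from each iterate to the next. The stopping rule keeps $\mu\ge\frac12(\epsilon/5)^4$. By induction, all the iterates are centered. The number of iterations is at most

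$$1+\theta^{-1}\log\big(\theta^{-1}(5/\epsilon)^4\big)\le C_rL^{11}.$$

**Step 5: accuracy of the last iterate.** Let $\bar\phi=\Pi z$ and $d=\phi+\mu-\bar\phi$. Since $\phi+\mu\ge z$ on $\mathcal T$, the optimality of $\bar\phi$ gives $\langle\bar\phi,d\rangle\ge0$. Since $\bar\phi\ge z$ on $\mathcal T$, Claim 2 gives

$$\langle\phi,d\rangle=\int d(t)\,\nu(t)\,d\pi(t)\le\int y\nu\,d\pi\le16\sqrt\mu .$$

Hence $\|d\|^2\le16\sqrt\mu+\mu\|d\|$, and so $\|d\|\le5\mu^{1/4}\le\epsilon$. $\blacksquare$

## 4. Proof of Theorem 2

Constants may now depend on the problem, on $\tau$ and on the starting pair, but not on $\epsilon$. The map $\Pi$ acts componentwise on $\mathcal H$.

For $z\in\mathcal H$, the element $z-\Pi z$ is the projection of $z$ on the cone of nonpositive functions. The polar cone consists of the representatives of nonnegative measures. Moreau's decomposition thus gives two facts. First, $\eta=\Pi z$ if and only if $\eta\ge z$ and each $\eta_i$ represents a nonnegative measure carried by $\{\eta_i=z_i\}$. Second,

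$$\|\Pi z-\Pi\tilde z\|^2+\|(z-\Pi z)-(\tilde z-\Pi\tilde z)\|^2\le\|z-\tilde z\|^2.\tag{21}$$

**Step 1: multipliers carried near the contact sets.** By (H-3) and compactness, we can fix $\Delta\in(0,1)$ such that:

- $\operatorname{dist}(0,\Sigma_i)>2\Delta$ for every $i$;
- the rows $\beta_i(t,\bar x(t))$ with $\operatorname{dist}(t,\Sigma_i)\le2\Delta$ are independent, uniformly in $t$.

Let $\Sigma_i^\Delta=\{t\in[0,1]:\operatorname{dist}(t,\Sigma_i)\le\Delta\}$. Let $\mathcal M$ be the closure in $\mathcal H$ of the space of $\eta$ such that each $\eta_i$ represents a signed measure carried by $\Sigma_i^\Delta$. Note that $\bar\eta\in\mathcal M$.

**Claim 4.** *For all $\eta\in\mathcal M$, we have $\|\eta\|\le C\|\mathcal D^*\eta\|_{L^2}$.*

*Proof of Claim 4.* By density, we may assume that $\eta_i$ represents a measure $\xi_i$ carried by $\Sigma_i^\Delta$. Taylor's formula gives

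$$\eta_i^{(j)}(0)=\int\frac{s^j}{j!}\,d\xi_i(s)\quad(j<r_i),\qquad\zeta_i(t):=\eta_i^{(r_i)}(t)=\int_{s>t}\frac{(s-t)^{r_i-1}}{(r_i-1)!}\,d\xi_i(s).$$

The last formula extends $\zeta_i$ by zero for $t\ge1$. On $[0,\Delta]$, $\zeta_i$ is a polynomial whose coefficients are the numbers $\eta_i^{(j)}(0)$, up to fixed nonzero factors. So $\|\eta\|\le C\|\zeta\|_{L^2}$.

For $\tilde u\in L^2$, the derivatives of $(\mathcal D\tilde u)_i$ of order less than $r_i$ vanish at $0$, because $x_0$ is fixed. By (9) and the linearization of (2),

$$(\mathcal D\tilde u)_i^{(r_i)}(t)=\beta_i(t,\bar x(t))\tilde u(t)+\int_0^tV_i(t,s)\tilde u(s)\,ds,\qquad|V_i(t,s)|\le C(1+|\bar u(t)|).$$

Taking adjoints, we get for almost every $t$

$$\Big|\sum_i\zeta_i(t)\beta_i(t,\bar x(t))\Big|^2\le2|\mathcal D^*\eta(t)|^2+C\int_t^1|\zeta|^2ds .$$

If $\operatorname{dist}(t,\Sigma_i)>2\Delta$, then $\zeta_i$ is a polynomial of degree less than $r_i$ on $[t,t+\Delta]$. Hence $\zeta_i(t)^2\le C\int_t^1\zeta_i^2\,ds$. The rows of the remaining indices are uniformly independent, so

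$$|\zeta(t)|^2\le C|\mathcal D^*\eta(t)|^2+C\int_t^1|\zeta|^2ds .$$

Gronwall's lemma gives $\|\zeta\|_{L^2}\le C\|\mathcal D^*\eta\|_{L^2}$. $\square$

**Step 2: the exact iteration is a contraction on $\mathcal M$.** By (H-4) and the implicit function theorem, $u(\eta)$ is smooth near $\bar\eta$, with $u'(\bar\eta)=-Q^{-1}\mathcal D^*$. Define

$$\Phi(\eta)=\eta+\tau\mathbf h(u(\eta)),\qquad U_\epsilon(\eta)=\Pi\big(\Phi(\eta)+2\tau\epsilon\big).$$

The characterization of $\Pi$ gives $U_0(\bar\eta)=\bar\eta$. The derivative $\Phi'(\bar\eta)=I-\tau W$ has norm at most $1$. For $\eta\in\mathcal M$, Claim 4 gives

$$\|(I-\tau W)\eta\|^2\le\|\eta\|^2-\tau\langle W\eta,\eta\rangle\le(1-c)\|\eta\|^2.\tag{22}$$

Let $\mathbb B$ be the closed ball of center $\bar\eta$ and radius $\rho$. For $\rho$ and $\epsilon_0$ small enough, there is $\kappa\in(0,1)$ such that, for all $\epsilon\le\epsilon_0$:

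1. $U_\epsilon$ is $2$-Lipschitz on $\mathbb B$ and $\kappa$-Lipschitz on $\mathbb B\cap\mathcal M$;
2. $U_\epsilon(\mathbb B)\subset\mathcal M$.

The first property follows from (21), (22) and the continuity of $\Phi'$. For the second, (21) and (5) show that $\Phi(\eta)+2\tau\epsilon-U_\epsilon(\eta)$ is uniformly close to $\tau\mathbf h(\bar u)$. Its $i$th component is thus negative outside $\Sigma_i^\Delta$. So the measure represented by $U_\epsilon(\eta)_i$ is carried by $\Sigma_i^\Delta$.

We have $\|U_\epsilon(\bar\eta)-\bar\eta\|\le C\epsilon$. After decreasing $\epsilon_0$, $U_\epsilon$ therefore maps $\mathbb B\cap\mathcal M$ into itself, and it has a fixed point $\eta_\epsilon$ there. Using $\Pi z\ge z$, we obtain

$$\|\eta_\epsilon-\bar\eta\|\le C\epsilon,\qquad\mathbf h(u(\eta_\epsilon))+2\epsilon\le0.\tag{23}$$

**Step 3: the computed iterates.**

*Case 1: nearby starting pair.* Take $\rho$ and $\|u^{\rm in}-\bar u\|$ small enough that, for every $\eta\in\mathbb B$, Newton's method in (a) at least halves the distance to $u(\eta)$ at each step. Assume $\|\eta^0-\bar\eta\|\le\rho/4$.

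Set $\hat\eta^{k+1}=U_\epsilon(\eta^k)$. As long as $\eta^k\in\mathbb B$, we have $\hat\eta^{k+1}\in\mathcal M$, and the tolerances in (a) and (b) give $\|\eta^{k+1}-\hat\eta^{k+1}\|\le C\epsilon^2$. The first property of Step 2 gives $\|\hat\eta^1-\eta_\epsilon\|\le\rho/2+C\epsilon$. For $k\ge1$, as long as $\eta^k,\hat\eta^k\in\mathbb B$, it also gives

$$\|\hat\eta^{k+1}-\eta_\epsilon\|\le2\|\eta^k-\hat\eta^k\|+\kappa\|\hat\eta^k-\eta_\epsilon\| .$$

By induction, for $\epsilon_0$ small all these points stay in $\mathbb B$, and

$$\|\eta^k-\eta_\epsilon\|\le\rho\,\kappa^{k-1}+C\epsilon^2.\tag{24}$$

*Case 2: linear-quadratic problem.* Here $u(\cdot)$ and $\Phi$ are affine and globally defined, and (a) takes one Newton step. The map $\Phi$ is nonexpansive. Consider the exact iterates $\tilde\eta^{k+1}=U_0(\tilde\eta^k)$ with $\tilde\eta^0=\eta^0$, and put $s^k=\Phi(\tilde\eta^k)-\tilde\eta^{k+1}$. By (21),

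$$\|\tilde\eta^{k+1}-\bar\eta\|^2+\|s^k-\tau\mathbf h(\bar u)\|^2\le\|\tilde\eta^k-\bar\eta\|^2 .$$

Summing over $k$ shows that $s^k\to\tau\mathbf h(\bar u)$ in $\mathcal H$, hence uniformly. As in Step 2, it follows that $\tilde\eta^k\in\mathcal M$ for large $k$. Then $\tilde\eta^k\to\bar\eta$ by (22).

Fix $k_0$, independent of $\epsilon$, with $\|\tilde\eta^{k_0}-\bar\eta\|\le\rho/8$. Since $U_0$ is nonexpansive, the computed iterates satisfy $\|\eta^k-\tilde\eta^k\|\le Ck\epsilon$. So $\|\eta^{k_0}-\bar\eta\|\le\rho/4$ for $\epsilon_0$ small, and Case 1 applies from the index $k_0$ on.

**Step 4: conclusion.** In both cases, (24) gives $\|u^k-u(\eta_\epsilon)\|_{L^2}=O(\epsilon^2)$ for all $k\ge C\log(1/\epsilon)$, with $C$ large enough. By (23) and (5),

$$h(t,x_{u^k}(t))\le-2\epsilon+O(\epsilon^2)<-\epsilon\qquad\text{for all }t\in[0,1]$$

when $\epsilon_0$ is small. This is (4). We also have $\|u^k-\bar u\|_{L^2}=O(\epsilon)$ by (23). The bounds on the state and on the cost follow, since $u\mapsto x_u$ and $J$ are Lipschitz near $\bar u$.

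There are $O(\log(1/\epsilon))$ outer iterations. In each of them, (a) takes $O(\log(1/\epsilon))$ Newton steps. The obstacles in (b) remain bounded in $\mathcal H$, so (b) takes $O(\log^{11}(1/\epsilon))$ Newton steps by Theorem 1. The total is $O(\log^{12}(1/\epsilon))$. $\blacksquare$
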